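\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{float}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{How much function information does the BFGS method need for nonconvex single- and multiobjective optimization problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
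\maketitle

\noindent{\bf Abstract:}
We ask whether function values can make the BFGS method globally convergent on nonconvex problems while leaving its iterates unchanged on strongly convex ones. We treat one objective, or several objectives with a common matrix and freely chosen secant weights, under a Wolfe line search that tries the unit step first. In a sufficiently large dimension, we construct a coercive function with Lipschitz gradient on which BFGS takes unit steps and its gradients stay away from zero. Yet the values and gradients along every finite part of its path are those of a strongly convex function. From this example we derive an exact answer. Let $\N\geqslant1$ be nondecreasing, and allow $\N(\kappa)$ extra evaluations in total on a strongly convex problem of condition number $\kappa$. A deterministic first-order method that reproduces BFGS on these problems, and converges in the $\liminf$ sense on all problems with Lipschitz gradients and a bounded level set, exists if and only if $\N$ is unbounded. A budget of $1+\log_2\kappa$ function values already gives $O(\varepsilon^{-2})$ iterations without convexity and without bounds on the matrices. The example also defeats every modified secant equation that uses a fixed number of past steps and is exact on strictly convex quadratics.

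\vspace{8pt}
\noindent{\bf Keywords:} Nonconvex optimization, Multiobjective optimization, BFGS method, Function information, Global convergence, Counterexample.

\section{Introduction}

We study the unconstrained problem
\begin{equation}
\min_{x\in\R^n} f(x)=(f_1(x),\ldots,f_m(x))^\top, \tag{MOP}\label{MOP}
\end{equation}
where $m\geqslant1$ and the objectives are smooth but need not be convex. Descent methods for \eqref{MOP} build on the steepest descent method of Fliege and Svaiter \cite{FS}. An inexpensive way to add curvature information is to keep one quasi-Newton matrix for all objectives \cite{AP,CLY,LM}. For $m=1$ and the BFGS update, this is the classical BFGS method.

Powell \cite{Powell} proved that BFGS with Wolfe steps converges on smooth convex functions with bounded level sets. Without convexity it can fail, as Dai \cite{Dai02,Dai13} and Mascarenhas \cite{M04,M14} showed; see also Diao \cite{Diao}. Li and Fukushima restored convergence by shifting the gradient difference \cite{LF1} or by skipping updates \cite{LF2}, and Prudente and Souza \cite{PS} carried the shift over to \eqref{MOP}. A separate line of work uses function values to improve the secant equation \cite{Yuan,ZDC,WLQ,YW}.

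Yang, Deng and Tang \cite{YDT} combine the two ideas. They shift the update of a common matrix by the latest decrease of the objectives. Their aim is a rule that needs no tuning, converges on nonconvex problems, and behaves like the unmodified method on convex ones. Their analysis assumes uniformly bounded and uniformly positive definite matrices. Moreover, their rule, like those of \cite{LF1,LF2,PS}, can alter the iterates on problems where no safeguard is needed.

Function values seem to offer a way around this. A method can check the inequalities
\[
f_i(x_j)\geqslant f_i(x_k)+\nabla f_i(x_k)^\top(x_j-x_k)
\]
over its whole history and intervene only when one fails. This would succeed if every divergent run eventually revealed that the problem is not convex. We show that this is false, and we determine how much additional information is required. All results concern a Wolfe search that tries the unit step first, with Armijo constant below $1/2$.

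\begin{itemize}
\item In a sufficiently large dimension, BFGS can diverge on a coercive function with Lipschitz gradient although the values and gradients along every finite part of its path belong to a strongly convex function. On any prescribed number of consecutive steps, they even belong to a strictly convex quadratic (Theorem \ref{thm:example}). Hence the secant equations of \cite{Yuan,ZDC,WLQ,YW} do not ensure global convergence (Corollary \ref{cor:secant}).
\item No deterministic first-order method can be globally convergent while reproducing BFGS on all strongly convex problems with a bounded number of extra evaluations. This holds whatever it stores and wherever it evaluates. Any budget that tends to infinity with the condition number, however slowly, is sufficient (Theorem \ref{thm:main}).
\item The sufficient method uses one matrix and at most one extra function value per iteration. For Lipschitz gradients and a bounded level set, its default version needs $O(\varepsilon^{-2})$ iterations, with no assumption on the matrices and no factor depending on $m$ (Theorem \ref{thm:global}). For $m\geqslant2$ it sometimes weights the gradient differences differently from \cite{YDT}.
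\end{itemize}

The closest earlier result is Dai's example \cite{Dai13}, a polynomial in four variables for which all steps are unit steps and each line search function is convex. Our dimension is not explicit and our smoothness is finite. What is new is that all the steps together are consistent with convexity, which is what an impossibility theorem requires. Xie \cite{Xie} studies convergence and failure of BFGS on convex functions that are nonsmooth. The idea of self-similar runs comes from \cite{Dai02,M04,Dai13,M14}. We describe a family of such runs by a probability measure on the circle, which turns their design into linear interpolation. Waiting for a certificate of nonconvexity is an idea that Carmon et al.\ \cite{CDHS} used for accelerated gradient descent.

Sect.~\ref{sec:pre} contains notation and two extension lemmas. Sect.~\ref{sec:methods} describes the methods and states the main theorem. Its positive half is proved in Sect.~\ref{sec:alg} and its negative half in Sect.~\ref{sec:limits}. We close with some conclusions.

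\section{Preliminaries}\label{sec:pre}

We use the following notation.
\begin{itemize}
\item $[m]=\{1,\ldots,m\}$, and $\Delta_m$ is the unit simplex of $\R^m$.
\item $\|\cdot\|$ is the Euclidean norm, and $\|x\|_B^2=x^\top Bx$ for $B\succ0$.
\item $\D(x,d)=\max_{i\in[m]}\nabla f_i(x)^\top d$.
\item $\omega(x)=\min_{\lambda\in\Delta_m}\|\sum_i\lambda_i\nabla f_i(x)\|$. A point $x$ is \emph{Pareto critical} if $\omega(x)=0$.
\item For a sequence $\{x_k\}$, the path $\Gamma_{k,l}$ is the union of the segments $[x_j,x_{j+1}]$ with $k\leqslant j<l$.
\end{itemize}

\begin{assumption}\label{ass}
Every $\nabla f_i$ is $L$-Lipschitz on $\R^n$, and the level set $\mathcal L=\{x: f_i(x)\leqslant f_i(x_0),\ i\in[m]\}$ is bounded.
\end{assumption}

A problem is called \emph{strongly convex} if every $f_i$ is $U$-strongly convex with $L$-Lipschitz gradient, for some $0<U\leqslant L$. Its condition number is $\kappa=L/U$.

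\begin{definition}
\emph{Data} on a set $\C\subset\R^n$ are maps $\varphi:\C\to\R$ and $g:\C\to\R^n$. A function $F$ \emph{fits} the data on a subset if $F=\varphi$ and $\nabla F=g$ there. The \emph{gap} of the data is
\[
\G(x,x')=\varphi(x')-\varphi(x)-g(x)^\top(x'-x).
\]
\end{definition}

\begin{lemma}\label{lem:convex}
Let $\C$ be compact, with $\G(x,x')>0$ for all distinct $x,x'\in\C$. Suppose that near each point of $\C$ some strictly convex quadratic fits the data. Then a strongly convex function with Lipschitz gradient fits the data on $\C$.
\end{lemma}
\begin{proof}
There are $c,C>0$ such that $\G(x,x')\geqslant c\|x-x'\|^2$ and $\|g(x)-g(x')\|\leqslant C\|x-x'\|$ on $\C$. For nearby points this follows from finitely many local quadratics, and for the other pairs from compactness. Subtract the data of $\frac c2\|x\|^2$. The new gradients $\tilde g$ and the new gap $\tilde\G$ satisfy
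\[
\tilde\G(x,x')\geqslant\tfrac c2\|x-x'\|^2\geqslant\tfrac1{2\Lambda}\|\tilde g(x)-\tilde g(x')\|^2,\qquad \Lambda=(C+c)^2/c .
\]
By the theorem of Azagra and Mudarra \cite{AM}, data on an arbitrary set whose gap has the last lower bound are fitted by a convex function with Lipschitz gradient. Add $\frac c2\|x\|^2$ to that function.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\C$ be compact and $r\geqslant2$. Suppose that near each point of $\C$ some $C^r$ function fits the data. Then the data are fitted on $\C$ by a function in $C^r(\R^n)$ that equals $\frac12\|x\|^2$ outside a ball. In particular, this function satisfies Assumption \ref{ass}.
\end{lemma}
\begin{proof}
Cover $\C$ by finitely many bounded open sets $V_j$ such that a $C^r$ function $F_j$ fits the data on $\C\cap V_j$. Add $V_0=\R^n\setminus\C$ with $F_0=\frac12\|x\|^2$, and take $\sum_j\psi_jF_j$ for a subordinate smooth partition of unity. It fits the data because $\sum_j\psi_j=1$ and $\sum_j\nabla\psi_j=0$.
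\end{proof}

\section{BFGS-type methods for MOPs}\label{sec:methods}

\subsection{The common-matrix iteration}

Given $x_k$ and $B_k\succ0$, let $\lambda^k\in\Delta_m$ minimize $\|\sum_i\lambda_i\nabla f_i(x_k)\|_{B_k^{-1}}$, and put
\begin{equation}\label{direction}
g_k=\sum_{i}\lambda_i^k\nabla f_i(x_k),\qquad d_k=-B_k^{-1}g_k,\qquad \delta_k=\|d_k\|_{B_k}^2 .
\end{equation}
Optimality of $\lambda^k$ gives $\D(x_k,d_k)=-\delta_k$. Also $\|g_k\|\geqslant\omega(x_k)$, and $d_k=0$ exactly when $x_k$ is Pareto critical. If $d_k\ne0$, the next point is $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kd_k$ and
\begin{align}
f_i(x_{k+1})&\leqslant f_i(x_k)-\sigma_1\alpha_k\delta_k,\quad i\in[m],\label{wolfe1}\\
\D(x_{k+1},d_k)&\geqslant-\sigma_2\delta_k.\label{wolfe2}
\end{align}
Throughout, $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. We fix a deterministic line search that tries $\alpha=1$ first, stops there if \eqref{wolfe1}--\eqref{wolfe2} hold, and is finite under Assumption \ref{ass}; see, e.g., \cite{LP}.

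For weights $\hat\lambda^k\in\Delta_m$, let
\begin{equation}\label{yk}
\phi_k=\sum_i\hat\lambda^k_if_i,\qquad y_k=\nabla\phi_k(x_{k+1})-\nabla\phi_k(x_k).
\end{equation}
The usual choice is $\hat\lambda^k=\lambda^k$. The matrix is updated by
\begin{equation}\label{update}
B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top s_k},
\end{equation}
where $\gamma_k$ is $y_k$ or a modification of it.

\begin{definition}
A \emph{BFGS sequence} is a sequence generated by \eqref{direction}--\eqref{update} with $B_0=I$, with arbitrary weights $\hat\lambda^k$, and with $\gamma_k=y_k$ for all $k$. It ends only at a Pareto critical point.
\end{definition}

For $m=1$ this is the sequence of the classical BFGS method.

\subsection{Methods that preserve BFGS on strongly convex problems}

A \emph{deterministic first-order method} starts at a given $x_0$ and learns about the problem only by evaluating $f$ and its Jacobian. Each evaluation point and each iterate may depend in any way on all earlier answers. Iteration $k$ lasts until $x_{k+1}$ is announced. When the iterates form a BFGS sequence, an evaluation in iteration $k$ is called \emph{extra} if its point is neither a trial point of the line search nor a point of $\Gamma_{0,k+1}$. Thus evaluations on the path are free.

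\begin{theorem}\label{thm:main}
Fix $m\geqslant1$ and a nondecreasing function $\N:[1,\infty)\to[1,\infty)$. A deterministic first-order method that has the following two properties in every dimension exists if and only if $\N$ is unbounded.
\begin{itemize}
\item[(A)] On every strongly convex problem, its iterates form a BFGS sequence, and it makes at most $\N(\kappa)$ extra evaluations in total.
\item[(B)] On every problem satisfying Assumption \ref{ass}, it stops at a Pareto critical point or satisfies $\liminf_{k\to\infty}\omega(x_k)=0$.
\end{itemize}
For every integer $r\geqslant2$, the impossibility persists if (B) is required only for $C^r$ objectives.
\end{theorem}

\section{A modified BFGS-type method based on one function value}\label{sec:alg}

The method below tests convexity at one point, reached from $x_k$ in the direction $y_k$. It shifts the update only if the test fails.

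\begin{algorithm}[H]
\caption{BFGS with a convexity test}\label{alg}
Choose $x_0$ and numbers $a_1,a_2,\ldots\geqslant2$ (by default $a_j=2$). Set $B_0=I$, $\tau=0$ and $j=k=0$.
\begin{description}
\item[Step 1.] Compute $\lambda^k$, $d_k$ and $\delta_k$ by \eqref{direction}. If $d_k=0$, stop.
\item[Step 2.] Find $\alpha_k$ satisfying \eqref{wolfe1}--\eqref{wolfe2}, and set $x_{k+1}=x_k+\alpha_kd_k$.
\item[Step 3.] If $\sum_i\lambda_i^k\nabla f_i(x_{k+1})^\top d_k\geqslant-\sigma_2\delta_k$, set $\hat\lambda^k=\lambda^k$. Otherwise let $\hat\lambda^k$ put weight one on an index attaining $\D(x_{k+1},d_k)$. Define $\phi_k,y_k$ by \eqref{yk}, and set $\ell_k=\|y_k\|^2/y_k^\top s_k$ and $\gamma_k=y_k$.
\item[Step 4.] If $\ell_k\leqslant\tau$, go to Step 5. Otherwise evaluate $\phi_k$ at $z_k=x_k+2y_k/\ell_k$ and test
\begin{equation}\label{test}
\phi_k(z_k)\geqslant\phi_k(x_k)+\nabla\phi_k(x_k)^\top(z_k-x_k)+y_k^\top s_k .
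\end{equation}
If \eqref{test} holds, set $j\leftarrow j+1$ and then $\tau\leftarrow a_j\ell_k$. If it fails, set $\gamma_k=y_k+(\|y_k\|/\|s_k\|)s_k$.
\item[Step 5.] Compute $B_{k+1}$ by \eqref{update}, increase $k$ by one, and return to Step 1.
\end{description}
\end{algorithm}

\begin{remark}
Step 3 and the inequalities $\nabla f_i(x_k)^\top d_k\leqslant-\delta_k$ give
\begin{equation}\label{curv}
\gamma_k^\top s_k\geqslant y_k^\top s_k\geqslant(1-\sigma_2)\alpha_k\delta_k>0 .
\end{equation}
Hence the algorithm is well defined and every $B_k$ is positive definite. The shift has the form introduced in \cite{LF1}. The point $z_k$ is suggested by the standard proof of cocoercivity \cite[Theorem 2.1.5]{Nesterov}.
\end{remark}

\begin{lemma}\label{lem:test}
Suppose that Assumption \ref{ass} holds. If $\phi_k$ is convex on the closed ball of radius $2\|s_k\|$ about $x_k$, then \eqref{test} holds. Whenever \eqref{test} holds, $\ell_k\leqslant2L$.
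\end{lemma}
\begin{proof}
We have $\|z_k-x_k\|=2y_k^\top s_k/\|y_k\|\leqslant2\|s_k\|$ and $y_k^\top(z_k-x_{k+1})=y_k^\top s_k$. So the right side of \eqref{test} equals
\[
\phi_k(x_k)+\nabla\phi_k(x_k)^\top s_k+\nabla\phi_k(x_{k+1})^\top(z_k-x_{k+1}).
\]
Two applications of the gradient inequality prove the first claim. If \eqref{test} holds, the descent lemma gives $y_k^\top s_k\leqslant\frac L2\|z_k-x_k\|^2=2L\,y_k^\top s_k/\ell_k$, which is the second.
\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{thm:global}
Suppose that Assumption \ref{ass} holds, and let $\Delta f=\min_i\,(f_i(x_0)-\min_{\mathcal L}f_i)$. There is a finite constant $\bar L$, equal to $4L$ in the default version, such that after any $K\geqslant1$ iterations of Algorithm \ref{alg},
\begin{equation}\label{rate}
\min_{0\leqslant k<K}\omega(x_k)^2\leqslant\frac{\bar L\,\Delta f\,\exp(\Psi_0/K)}{\sigma_1(1-\sigma_2)K},\qquad \Psi_0=n\big(\bar L^{-1}+\ln\bar L-1\big).
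\end{equation}
In particular, the algorithm has property (B), and its default version reaches $\omega(x_k)\leqslant\varepsilon$ in $O(1+\Psi_0+L\,\Delta f\,\varepsilon^{-2})$ iterations.
\end{theorem}
\begin{proof}
From one successful test to the next, $\ell_k$ more than doubles, and at these tests it is at most $2L$. So there are finitely many successful tests, and $\tau$ is bounded. In the default version $\tau\leqslant4L$, and we put $\bar L=4L$. Otherwise we put $\bar L=\max\{2L,\sup\tau\}$.

If $\gamma_k=y_k$, then $\|\gamma_k\|^2/\gamma_k^\top s_k=\ell_k\leqslant\bar L$. If the shift is used, expanding the square gives $\|\gamma_k\|^2/\gamma_k^\top s_k=2\|y_k\|/\|s_k\|\leqslant\bar L$.

We now follow the trace and determinant argument of \cite{Powell,BN}. Let
\[
\Psi_k=\operatorname{trace}(B_k/\bar L)-\ln\det(B_k/\bar L)-n\geqslant0 .
\]
Recall that $\det B_{k+1}/\det B_k=\gamma_k^\top s_k/s_k^\top B_ks_k$. By \eqref{curv} and $1-t\leqslant-\ln t$,
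\[
\Psi_{k+1}-\Psi_k\leqslant1-\frac{\|g_k\|^2}{\bar L\delta_k}-\ln\frac{1-\sigma_2}{\alpha_k}\leqslant\ln\frac{\bar L\alpha_k\delta_k}{(1-\sigma_2)\|g_k\|^2}.
\]
Summation yields
\[
\prod_{k<K}\omega(x_k)^2\leqslant\exp(\Psi_0)\prod_{k<K}\frac{\bar L\alpha_k\delta_k}{1-\sigma_2}.
\]
By \eqref{wolfe1}, $\sum_k\alpha_k\delta_k\leqslant\Delta f/\sigma_1$. The arithmetic--geometric mean inequality gives \eqref{rate}.
\end{proof}

\subsection{Convex problems and superlinear convergence}

\begin{theorem}\label{thm:convex}
Suppose that Assumption \ref{ass} holds, and let $\{x_k\}$ be generated by Algorithm \ref{alg}.
\begin{itemize}
\item[(i)] If all objectives are convex, then $\{x_k\}$ is a BFGS sequence.
\item[(ii)] On a strongly convex problem, the default version makes at most $1+\log_2\kappa$ extra evaluations. For every unbounded $\N$ as in Theorem \ref{thm:main}, some choice of $\{a_j\}$ gives property (A).
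\item[(iii)] If $x_k\to x^*$ and all objectives are convex near $x^*$, then only finitely many updates are shifted. If moreover $m=1$ and $\nabla^2f$ is positive definite and Lipschitz near $x^*$, the convergence is Q-superlinear.
\end{itemize}
\end{theorem}
\begin{proof}
Assertion (i) follows from Lemma \ref{lem:test}.

On a strongly convex problem every test succeeds, and $U\leqslant\ell_k\leqslant L$ by strong convexity and cocoercivity. After $j\geqslant1$ tests we have $\tau\geqslant a_1\cdots a_jU$. So test number $j+1$ occurs only if $\kappa>a_1\cdots a_j$. For $a_j=2$ this gives the first bound in (ii). For the second, choose $a_j\geqslant2$ with $\N(a_j)\geqslant j+1$.

In (iii), $s_k\to0$, so by Lemma \ref{lem:test} no test fails for large $k$. For $m=1$, the tail is therefore an ordinary BFGS run from a positive definite matrix, and $\nabla f(x^*)=0$ by Theorem \ref{thm:global}. A BFGS run with our line search that converges to a stationary point with positive definite, locally Lipschitz Hessian does so Q-superlinearly; see \cite{Powell} and \cite[Sect.~3]{BN}.
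\end{proof}

Theorems \ref{thm:global} and \ref{thm:convex} prove the ``if'' part of Theorem \ref{thm:main}.

\section{The limits of function information}\label{sec:limits}

The other part rests on the following scalar example.

\begin{theorem}\label{thm:example}
Let $r,w\geqslant2$ be integers. There exist a dimension $n$, a function $f\in C^r(\R^n)$ equal to $\frac12\|x\|^2$ outside a ball, and an infinite BFGS sequence $\{x_k\}$ for $f$ with the following properties.
\begin{itemize}
\item[(i)] For all $k$, $\alpha_k=1$, $g_{k+1}^\top s_k=0$ and $f(x_{k+1})-f(x_k)=\frac12g_k^\top s_k$. Moreover, $\inf_k\|g_k\|>0$.
\item[(ii)] For every $k$, some strictly convex quadratic has the same values and gradients as $f$ on $\Gamma_{k,k+w}$.
\item[(iii)] For every $K$, some strongly convex function with Lipschitz gradient has the same values and gradients as $f$ on $\Gamma_{0,K}$.
\end{itemize}
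\end{theorem}

By (i), the unit step satisfies \eqref{wolfe1}--\eqref{wolfe2} for all admissible $\sigma_1,\sigma_2$. By (i) and (ii), it is also the first local minimizer along the search ray. We first describe a family of BFGS recursions, then select one member, and finally construct $f$.

\subsection{Self-similar BFGS recursions}

Let $0<\beta<1$ and $\rho=\beta^2$. Let $W$ be a real orthogonal matrix and $e$ a unit vector with $e^\top We=0$. Put
\[
T=(I-\beta Wee^\top)W,\qquad G=\beta T,\qquad S=\beta T^{-\top}=\beta W+\rho ee^\top,
\]
and, for all integers $k$,
\begin{equation}\label{run}
g_k=G^ke,\qquad s_k=-S^ke,\qquad y_k=g_{k+1}-g_k,\qquad B_k=T^k(T^k)^\top .
\end{equation}
Since $G^\top S=\rho I$, for $j\geqslant0$ we have
\begin{equation}\label{pq}
g_k^\top s_{k+j}=-\rho^kp_j,\qquad g_{k+j}^\top s_k=-\rho^kq_j,\qquad\text{where } p_j=e^\top S^je,\quad q_j=e^\top G^je .
\end{equation}
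For complex $t$ with $|t|<1/\beta$, define
\begin{equation}\label{MD}
M(t)=\sum_{j\geqslant0}(e^\top W^je)\beta^jt^j,\qquad D_1(t)=1-\rho tM(t),\qquad D_2(t)=1+\frac{M(t)-1}{t}.
\end{equation}

\begin{lemma}\label{lem:run}
The sequences \eqref{run} satisfy $B_0=I$, $B_ks_k=-g_k$, $g_k^\top s_k=-\rho^k$, $g_{k+1}^\top s_k=0$, and \eqref{update} with $\gamma_k=y_k$. Furthermore,
\begin{gather}
\det(I-tS)=\det(I-t\beta W)D_1(t),\qquad \det(I-tG)=\det(I-t\beta W)D_2(t),\label{dets}\\
\sum_{j\geqslant0}p_jt^j=\frac{M(t)}{D_1(t)},\qquad \sum_{j\geqslant1}q_jt^j=\frac{M(t)-1}{D_2(t)}\qquad\text{near }t=0.\label{gen}
\end{gather}
\end{lemma}
\begin{proof}
The first three identities are immediate. From $Te=We$ we get $q_1=0$ and $y_0=\beta We-e$. Hence
\[
TT^\top=(I-\beta Wee^\top)(I-\beta Wee^\top)^\top=I-ee^\top+y_0y_0^\top .
\]
Congruence by $T^k$ gives $B_{k+1}=B_k-\rho^{-k}g_kg_k^\top+\rho^{-k}y_ky_k^\top$. This is \eqref{update}, because $s_k^\top B_ks_k=y_k^\top s_k=\rho^k$.

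Let $X=(I-t\beta W)^{-1}$. Then $I-tS=X^{-1}-\rho t\,ee^\top$ and $I-tG=X^{-1}+\rho t\,Wee^\top W$. Using $e^\top We=0$, we find
\[
e^\top Xe=M,\qquad e^\top XWe=e^\top WXe=\frac{M-1}{\beta t},\qquad \rho t\,e^\top WXWe=\frac{M-1}t .
\]
The matrix determinant lemma gives \eqref{dets}. The Sherman--Morrison formula gives
\[
e^\top(I-tS)^{-1}e=\frac M{D_1},\qquad e^\top(I-tG)^{-1}e=M-\frac{(M-1)^2}{tD_2}=1+\frac{M-1}{D_2},
\]
which is \eqref{gen}.
\end{proof}

\subsection{Choice of the spectrum}

Let $\nu=\exp(2\pi\mathrm i/32)$, so that $|\nu-1|<1/5$. We want three features. An eigenvalue $-1$ of $G$ keeps the gradients away from zero. The eigenvalues $\nu,\bar\nu$ of $S$ make the iterates circle a polygon, so that different limiting gradients belong to different points. An eigenvalue $\eta$ of $S$ just below $1$ adds a slow drift, which separates successive laps and preserves the convexity inequalities.

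\begin{lemma}\label{lem:spectrum}
Given $r,w\geqslant2$, there exist $\beta,W,e$ as above and numbers $\theta,\eta$ such that $\rho\geqslant\frac9{10}$, $\beta<\theta<\eta^r<\eta<1$, and the following hold.
\begin{itemize}
\item[(a)] $e^\top W^je=0$, $p_j=\rho^j$ and $q_j=0$ for $1\leqslant j\leqslant w$.
\item[(b)] The eigenvalues of $S$ of modulus at least $\theta$ are $\nu,\bar\nu,\eta$, and the only such eigenvalue of $G$ is $-1$. All four are algebraically simple, and the corresponding spectral projections of $e$ are nonzero.
\item[(c)] $\sum_{j=0}^kp_j\geqslant\frac9{10}\sum_{j=0}^k\rho^j$ for all $k\geqslant0$, and $|q_j|\leqslant\frac1{10}$ for all $j\geqslant1$.
\end{itemize}
\end{lemma}
\begin{proof}
Enlarge $w$ so that $32$ divides $w+1$. We first build a rational function $M_a$ with the required analytic properties, and then approximate it by functions that come from matrices. In Steps 1--3, $D_1,D_2,p_j,q_j$ are defined from $M_a$ by \eqref{MD} and \eqref{gen}. The constants in $O(\cdot)$ depend only on $w$.

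\emph{Step 1: Interpolation and positivity.} For small $a>0$, let $\rho=1-a^2$, $\eta=1-a^3$, $\Xi=\{\nu,\bar\nu,-1\}$ and
\[
M_a(t)=1+t^{w+1}\Big(c_0+\sum_{\xi\in\Xi}c_\xi H_\xi(t)\Big),\qquad H_\xi(t)=\frac a{1+a-t/\xi}.
\]
We determine the four coefficients from the linear equations
\begin{equation}\label{interp}
D_1(\nu)=D_1(\bar\nu)=D_1(1/\eta)=D_2(-1)=0 .
\end{equation}
They require $M_a(t)=1/(\rho t)$ at the first three points, and $M_a(-1)=2$. Since $H_\xi(\xi)=\xi^{w+1}=1$, they are an $O(a)$ perturbation of the nonsingular system
\[
c_0=0,\qquad c_0+c_\xi=c_\xi^*,\qquad\text{where } c_\nu^*=\bar\nu-1,\quad c^*_{\bar\nu}=\nu-1,\quad c_{-1}^*=1 .
\]
Thus $c_0=O(a)$ and $c_\xi=c_\xi^*+O(a)$. By uniqueness and symmetry under conjugation, $M_a$ has real Taylor coefficients.

Let $|t|\leqslant1/\beta=1+O(a^2)$. Then $\re(1+a-t/\xi)\geqslant a-O(a^2)$, so $\re H_\xi>0$ and $|H_\xi|\leqslant1+O(a)$. Also $|t-\xi||H_\xi|\leqslant a+a|H_\xi|$, whence $(t^{w+1}-1)H_\xi=O(a)$. Therefore $M_a=1+\sum_\xi c_\xi^*H_\xi+O(a)$, and for small $a$,
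\begin{equation}\label{pos}
\re M_a(t)\geqslant1-2|\nu-1|-O(a)>\tfrac12\qquad(|t|\leqslant1/\beta).
\end{equation}

\emph{Step 2: Zeros.} On $|t|=2$ we have $M_a=1+O(a)$, $D_1=1-t+O(a)$ and $D_2=1+O(a)$. Inside this circle, each of $D_1,D_2$ has the three simple poles $(1+a)\xi$. By the argument principle, $D_1$ has four zeros there and $D_2$ has three.

Fix $\xi\in\Xi$ and substitute $t=\xi(1+au)$. As $a\to0$, locally uniformly in $u\neq1$,
\[
M_a\to1+\frac{c_\xi^*}{1-u},\qquad D_1\to1-\xi-\frac{\xi c_\xi^*}{1-u},\qquad D_2\to1+\frac{c_\xi^*}{\xi(1-u)} .
\]
The limit of $D_1$ has one simple zero. It is $u=0$ for $\xi=\nu,\bar\nu$, and $u=3/2$ for $\xi=-1$. The limit of $D_2$ has the simple zero $u=1+c_\xi^*/\xi$. It is $0$ for $\xi=-1$, and has real part above $4/5$ otherwise.

By Hurwitz's theorem, these zeros together with $1/\eta$ account for all zeros of $D_1$ and $D_2$ in $|t|<2$, and all are simple. Those not listed in \eqref{interp} have modulus at least $1+3a/4>1/\beta$.

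\emph{Step 3: Coefficients.} In $|t|<2$, the quotients in \eqref{gen} have poles only at the zeros just found. At a zero near $\xi\in\Xi$ the residue is $O(a)$, because the quotient is bounded on a small fixed circle in the variable $u$. On $|t-1|=1/10$ and on $|t|=2$ we have $M_a/D_1=1/(1-t)+O(a)$. So the residue at $1/\eta$ is $-1+O(a)$. The integral of $t^{-j-1}/(1-t)$ over $|t|=2$ vanishes, and the residue theorem gives
\[
p_j=A\eta^j+\sum_{\xi\in\Xi}A_\xi t_\xi^{-j}+O(a2^{-j}).
\]
Here $A=1+O(a)$ and $A_\xi=O(a)$ do not depend on $j$, and $t_\xi$ is the zero of $D_1$ near $\xi$. Since $|t_\xi|\geqslant1$ and $t_\xi\to\xi\neq1$, the partial sums of $t_\xi^{-j}$ are uniformly bounded. Hence
\[
\sum_{j=0}^kp_j=(1+O(a))\sum_{j=0}^k\eta^j+O(a)
\]
uniformly in $k$. In the same way, $q_j=O(a)$ uniformly in $j\geqslant1$.

Note that $\eta>\rho$. Fix $a$ so small that all the above holds, that $\rho\geqslant\frac9{10}$ and $\beta<\eta^r$, and that (c) holds with the better constants $\frac{19}{20}$ and $\frac1{20}$. Choose $\theta\in(\beta,\eta^r)$.

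\emph{Step 4: Finite dimension.} Write $M_a(t)=\sum_j\mu_j\beta^jt^j$. By \eqref{pos},
\[
\frac1\pi\Big(2\re M_a\big(\exp(\mathrm i\vartheta)/\beta\big)-1\Big)=\frac1\pi\Big(1+2\sum_{j\geqslant1}\mu_j\cos j\vartheta\Big)
\]
is a probability density on $[0,\pi]$, under which $\cos j\vartheta$ has mean $\mu_j$. Let $J\geqslant w$. Consider the functions $\cos j\vartheta$ for $j\leqslant J$, and the real and imaginary parts of $\sum_{j\geqslant0}\beta^jt^j\cos j\vartheta$ at the four points $t$ in \eqref{interp}. These are finitely many continuous functions of $\vartheta$. By Carath\'eodory's theorem, some probability measure with finitely many atoms $\vartheta_l$, of masses $\pi_l$, gives all of them the same means.

Let $W$ be the direct sum of the plane rotations through the angles $\vartheta_l$, and let $e$ have the blocks $(\sqrt{\pi_l},0)$. Then $e^\top W^je=\sum_l\pi_l\cos j\vartheta_l$. The function $M$ of this pair satisfies \eqref{interp} and $M=1+O(t^{w+1})$ as $t\to0$. By \eqref{gen}, (a) holds.

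On $|t|\leqslant1/\theta$ we have $|M-M_a|\leqslant2\sum_{j>J}(\beta/\theta)^j$, which tends to zero as $J\to\infty$. For large $J$, Rouch\'e's theorem shows that the new $D_1,D_2$ have exactly the zeros \eqref{interp} in this closed disc, all simple. The numerators in \eqref{gen} do not vanish at these zeros. Together with \eqref{dets}, this proves (b).

Finally, the new and old quotients in \eqref{gen} have the same poles in the disc. Their residues, and their values on $|t|=1/\theta$, differ by amounts that tend to zero. So the change in $p_j$ is a combination of $\nu^j,\bar\nu^j,\eta^j$ with coefficients $o(1)$ independent of $j$, plus a term bounded by $o(1)\theta^j$. Its partial sums tend to zero uniformly. Likewise, the change in $q_j$ tends to zero uniformly. Hence (c) holds for large $J$.
\end{proof}

\subsection{Construction of the objective}

\begin{proof}[Proof of Theorem \ref{thm:example}]
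Take the objects of Lemma \ref{lem:spectrum}. For all integers $k$, let $x_k=(I-S)^{-1}S^ke$, so that $x_{k+1}-x_k=s_k$. By (b), left eigenvectors of $S$ give real-linear maps $\zeta_1:\R^n\to\mathbb C$ and $\zeta_2:\R^n\to\R$ with
\[
\zeta_1(x_k)=\nu^k,\qquad\zeta_2(x_k)=\eta^k .
\]
There is also $h\neq0$ with $Gh=-h$ such that, as $k\to\infty$,
\begin{equation}\label{asym}
g_k=(-1)^kh+O(\theta^k),\qquad h^\top x_k=O(\theta^k).
\end{equation}
The second estimate holds because $S^\top h=-\rho h$ and $\rho<\theta$. Since $G$ is invertible, no $g_k$ vanishes, and so $\inf_{k\geqslant0}\|g_k\|>0$.

The path $\Gamma=\Gamma_{0,\infty}$ is bounded, and $\zeta_2$ is positive and strictly decreasing along it. Its limit set $\Omega$ is a closed polygonal curve in the invariant plane of $S$ belonging to $\nu,\bar\nu$. On $\Omega$ we have $\zeta_2=0$, and $\zeta_1$ maps $\Omega$ bijectively onto the regular polygon with vertices $\nu^k$. At $x=x_k+\alpha s_k$, $0\leqslant\alpha\leqslant1$, define the data
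\[
\varphi(x)=\frac{\rho^k}{2(1-\rho)}-\rho^k\Big(\alpha-\frac{\alpha^2}2\Big),\qquad g(x)=g_k+\alpha y_k .
\]
These formulas agree at the vertices. By \eqref{asym}, they extend continuously to the compact set $\Gamma\cup\Omega$, with $\varphi=0$ on $\Omega$. By Lemma \ref{lem:run}, any function that fits these data has $\{x_k\}$ as its BFGS sequence and satisfies (i).

\emph{Step 1: Quadratic pieces.} By \eqref{pq} and (a), $y_i^\top s_i=\rho^i$, and $y_i^\top s_j=0$ for $0<|i-j|<w$. Fix an integer $k$, and let $\Pi$ be the orthogonal projector onto $\{s_k,\ldots,s_{k+w-1}\}^\perp$. The matrix
\[
A_k=\Pi+\sum_{i=k}^{k+w-1}\rho^{-i}y_iy_i^\top
\]
is positive definite and satisfies $A_ks_i=y_i$ for $k\leqslant i<k+w$. Let $Q_k$ be the quadratic with Hessian $A_k$ that fits the data at $x_k$. Then $\nabla Q_k=g$ on $\Gamma_{k,k+w}$. Along the $i$th segment, the derivative of $\varphi$ with respect to $\alpha$ is $g^\top s_i$. So $Q_k$ fits the data on $\Gamma_{k,k+w}$, which will give (ii).

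\emph{Step 2: Convexity inequalities.} For $i<j$, \eqref{pq} and (c) give
\begin{align*}
\G(x_i,x_j)&=\rho^i\sum_{u=0}^{j-i-1}\big(p_u-\tfrac12\rho^u\big)\geqslant\tfrac25\sum_{u=i}^{j-1}\rho^u,\\
\G(x_j,x_i)&=\sum_{u=i}^{j-1}\rho^u\big(\tfrac12-q_{j-u}\big)\geqslant\tfrac25\sum_{u=i}^{j-1}\rho^u .
\end{align*}
Now let $x=x_k+\alpha s_k$ and $x'=x_l+\alpha's_l$, and write $P_x(z)=\varphi(x)+g(x)^\top(z-x)$. Direct calculation shows that
\begin{align*}
P_x&=(1-\alpha)P_{x_k}+\alpha P_{x_{k+1}}+\tfrac12\alpha(1-\alpha)\rho^k,\\
\varphi(x')&=(1-\alpha')\varphi(x_l)+\alpha'\varphi(x_{l+1})-\tfrac12\alpha'(1-\alpha')\rho^l .
\end{align*}
Thus $\G(x,x')$ is a convex combination of the four gaps $\G(x_i,x_j)$ with $i\in\{k,k+1\}$ and $j\in\{l,l+1\}$, minus at most $(\rho^k+\rho^l)/8$. If $|k-l|\geqslant2$, it follows that
\begin{equation}\label{gap}
\G(x,x')\geqslant\big(\tfrac25\rho-\tfrac14\big)\rho^{\min\{k,l\}}\geqslant\tfrac1{10}\rho^{\min\{k,l\}} .
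\end{equation}
If $|k-l|\leqslant1$ and $x\neq x'$, then $\G(x,x')>0$ by Step 1. Lemma \ref{lem:convex}, applied to $\Gamma_{0,K}$, will therefore give (iii).

\emph{Step 3: Smoothness at the limit set.} Fix $j\in\{0,\ldots,31\}$. Let $b_{-1}(x),b_0(x),b_1(x)$ be the barycentric coordinates of $\zeta_1(x)$ with respect to $\nu^{j-1},\nu^j,\nu^{j+1}$. They are affine functions of $x$. Define the quadratic
\[
R_j(x)=(h^\top x)\sum_{i=-1}^1(-1)^{j+i}b_i(x).
\]
For $k\geqslant0$ with $k\equiv j\pmod{32}$, let $U_k=Q_{k-1}-R_j$. By \eqref{asym}, both $U_k$ and $\nabla U_k$ are $O(\theta^k)$ at $x_{k-1},x_k,x_{k+1}$. Put
\[
\hat x=\sum_{i=-1}^1b_i(x)x_{k+i},\qquad E_k(x)=U_k(\hat x)+\nabla U_k(\hat x)^\top(x-\hat x).
\]
Because $U_k$ is quadratic,
\[
\nabla U_k(\hat x)=\sum_{i=-1}^1b_i(x)\nabla U_k(x_{k+i}),\qquad U_k(\hat x)=U_k(x_k)+\tfrac12\big(\nabla U_k(x_k)+\nabla U_k(\hat x)\big)^\top(\hat x-x_k).
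\]
Hence $E_k$ is a quadratic polynomial with coefficients $O(\theta^k)$. Moreover, $U_k-E_k$ is a quadratic form in $x-\hat x$, and $\hat x=x$ on $\Gamma_{k-1,k+1}$. So $R_j+E_k$ fits the data on $\Gamma_{k-1,k+1}$.

Choose $\chi\in C^\infty(\R)$ equal to $1$ near $[\eta,\eta^{-1}]$ and supported in $(\eta^2,\eta^{-2})$. Set
\[
F_j(x)=R_j(x)+\sum_{k\geqslant0,\ k\equiv j\ (\mathrm{mod}\ 32)}\chi\big(\eta^{-k}\zeta_2(x)\big)E_k(x).
\]
On a bounded set, the $k$th term has $C^r$ norm $O((\theta/\eta^r)^k)$. Thus $F_j\in C^r(\R^n)$. Near $\Gamma_{k-1,k+1}$, the $k$th cutoff equals one and all others vanish. So $F_j$ fits the data on all these pieces and, by continuity, on the two edges of $\Omega$ to which they converge.

For any $x\in\Gamma\cup\Omega$, the point $\zeta_1(x)$ lies in the open arc of the polygon from $\nu^{j-1}$ through $\nu^j$ to $\nu^{j+1}$, for some $j$. Then $F_j$ fits the data near $x$. Lemma \ref{lem:glue} provides $f$, and (i)--(iii) follow.
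\end{proof}

\begin{remark}
There is no conflict with Powell's theorem. Here $\|y_k\|^2/y_k^\top s_k$ grows like $\rho^{-k}$, so the Lipschitz constants of the convex functions in (iii) tend to infinity. At every finite time, the run looks like a run on an ill-conditioned convex problem.
\end{remark}

\begin{remark}\label{rem:lift}
The example extends to conflicting objectives. For $m\geqslant2$, let $v_1,\ldots,v_m\in\R^{m-1}$ be the vertices of a simplex with barycenter $0$. To a scalar function $F$ associate
\[
f_i(x,v)=F(x)+\tfrac12\|v-v_i\|^2,\qquad i\in[m].
\]
At $(x,0)$, with the matrix $\operatorname{diag}(B,I)$, the direction \eqref{direction} is $(-B^{-1}\nabla F(x),0)$, and $\omega(x,0)=\|\nabla F(x)\|$. Along this direction all objectives have the same increments and the same gradient differences. So, for any weights $\hat\lambda^k$, the BFGS sequence from $(x_0,0)$ is $\{(x_k,0)\}$, where $\{x_k\}$ is that of $F$. The construction preserves smoothness, coercivity, Lipschitz gradients, strong convexity and the property of being quadratic.
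\end{remark}

\begin{corollary}\label{cor:secant}
Fix $m\geqslant1$ and $r,w\geqslant2$. Consider \eqref{direction}--\eqref{update} with $B_0=I$ and any rule for $\gamma_k$ that returns $y_k$ whenever the values and gradients along the last $w$ steps (all steps, if there are fewer) are those of strictly convex quadratic objectives. Then $\inf_k\omega(x_k)>0$ on some $C^r$ problem satisfying Assumption \ref{ass}.
\end{corollary}
\begin{proof}
Take the problem of Theorem \ref{thm:example}, extended by Remark \ref{rem:lift} if $m\geqslant2$. By (ii) and induction, $\gamma_k=y_k$ for every $k$.
\end{proof}

For $m=1$, the corrections to $y_k$ in \cite{Yuan,ZDC,WLQ,YW} vanish whenever
\[
2\big(f(x_k)-f(x_{k+1})\big)+(g_k+g_{k+1})^\top s_k=0 .
\]
This identity holds for quadratics, so one function defeats all four rules.

\subsection{A bounded number of extra evaluations}

A method that knew the example could expose it by evaluating on $\Omega$. To prove Theorem \ref{thm:main}, we must therefore be able to move the unobserved part of the run. Fix $r$, and call the set $\Gamma\cup\Omega$ constructed above for $w=4$, with its data, the \emph{basic example}. Its dimension satisfies $n\geqslant5$, since $e,We,\ldots,W^4e$ are orthonormal.

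\begin{definition}
A \emph{configuration} is a compact set $\C\subset\R^n$ with data. It is the disjoint union of a simple polygonal path $\Gamma$ with vertices $x_0,x_1,\ldots$, the limit set $\Omega$ of this path, and a finite set $Z$. We require the following.
\begin{itemize}
\item[(C1)] The vertices form a BFGS sequence for the data and satisfy Theorem \ref{thm:example}(i), and $g$ is affine on each segment. From some vertex on, the path and its data come from the basic example by an invertible affine change of variables.
\item[(C2)] Near each point of $\C$, a $C^r$ function fits the data. At points outside $\Omega$, it can be taken to be a strictly convex quadratic.
\item[(C3)] $\G\geqslant0$ on $\C\times\C$, and $\G(x,x')>0$ unless $x=x'$ or both points lie in $\Omega$.
\end{itemize}
\end{definition}

The basic example is a configuration with $Z=\emptyset$. Indeed, (C3) follows by letting $k$ or $l$ tend to infinity in \eqref{gap}. In every configuration, Lemma \ref{lem:glue} applies to $\C$, and Lemma \ref{lem:convex} applies to each set $\Gamma_{0,K}\cup Z$.

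\begin{lemma}\label{lem:dodge}
Given a configuration, an index $K_0\geqslant1$ and a point $z\in\R^n$, there is a configuration $\Gamma'\cup\Omega'\cup Z'$ with $z\in\Gamma'\cup Z'$ that retains $\Gamma_{0,K_0}$, $Z$ and their data.
\end{lemma}
\begin{proof}
\emph{Step 1: We can arrange that $z\notin\conv\Omega$.} Suppose that $z\in\conv\Omega$. Choose $K\geqslant K_0$ beyond the vertex in (C1), and let $V=\operatorname{span}\{s_K,s_{K+1}\}$. Since $q_1=q_2=0$, the vector $g_{K+2}$ is orthogonal to $V$. So the affine function $P_{x_{K+2}}$ equals $\varphi(x_{K+2})>0$ on $x_K+V$. By (C3) it is negative on $\conv\Omega$. Hence $z-x_K\notin V$.

Consider the group of linear maps $\Phi$ that satisfy $\Phi^\top B_K\Phi=B_K$ and fix $V$ pointwise. The orbit of $z-x_K$ is a sphere of dimension $n-3\geqslant2$ in the $B_K$-norm. No open piece of it lies in a two-dimensional plane. Since $\Omega$ is planar, there are such maps $\Phi$, arbitrarily close to $I$, with
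\begin{equation}\label{miss}
x_K+\Phi^{-1}(z-x_K)\notin\conv\Omega .
\end{equation}
Move each $x\in\Gamma_{K,\infty}\cup\Omega$ to $x_K+\Phi(x-x_K)$, keep its value, and replace its gradient by $\Phi^{-\top}g(x)$.

We have $B_K^{-1}g_K=-s_K\in V$. Since $g_{K+1}^\top s_K=0$, the inverse BFGS formula shows that $s_{K+1}+B_K^{-1}g_{K+1}$ is a multiple of $s_K$. So $B_K^{-1}g_{K+1}\in V$ as well. Therefore $\Phi^{-\top}=B_K\Phi B_K^{-1}$ fixes $g_K$ and $g_{K+1}$, and the segment $[x_K,x_{K+1}]$ and its data are unchanged. The new vertices satisfy (C1), with the matrices $\Phi^{-\top}B_k\Phi^{-1}$ for $k\geqslant K$.

Call $\Gamma_{0,K}\cup Z$ the head and $\Gamma_{K+1,\infty}\cup\Omega$ the tail. They are disjoint compact sets, and the gaps between them, in both orders, have a positive minimum. For $\Phi$ near $I$, they remain disjoint and these gaps remain positive. All other gaps are unchanged, because the segment $[x_K,x_{K+1}]$ can be counted with either part. This gives (C3). Property (C2) also persists, since every point has a neighborhood that misses the head or the tail. By \eqref{miss}, $z$ lies outside the convex hull of the new limit set.

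\emph{Step 2: We assign data at $z$.} If now $z\in\Gamma\cup Z$, we are done. Otherwise, let $\bar x$ maximize $P_x(z)$ over $x\in\C$. Let $\bar F$ be the closed proper convex function with epigraph
\[
\conv\{(x,\varphi(x)):x\in\C\}+\big(\{0\}\times[0,\infty)\big).
\]
We claim that $\bar F(z)>P_{\bar x}(z)$. If not, $z$ is a convex combination $\sum_ic_iz_i$ of points of $\C$, with $c_i>0$ and $\sum_ic_i\G(\bar x,z_i)\leqslant0$. By (C3), either all $z_i$ equal $\bar x$ or all lie in $\Omega$. Both cases have been excluded.

Choose a number $\varphi(z)$ with $P_{\bar x}(z)<\varphi(z)<\bar F(z)$. Some affine minorant $P$ of $\bar F$ satisfies $P(z)>\varphi(z)$. Set $g(z)=\nabla P$. Then $\G(x,z)>0$ and $\G(z,x)>0$ for all $x\in\C$. Since $z$ is isolated, adding it to $Z$ gives the required configuration.
\end{proof}

\begin{proof}[Proof of the ``only if'' part of Theorem \ref{thm:main}]
Suppose that a method has property (A), with $\N\leqslant N$ for an integer $N$. By Remark \ref{rem:lift}, it suffices to supply the values and gradients of a scalar function. For $m\geqslant2$, a request at $(z,v)$ is answered from the scalar data at $z$.

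Start with the basic example and run the method from $x_0$. Suppose that it has announced the vertices $x_0,\ldots,x_k$ of the current configuration and requests a point $z$. If $z\in\Gamma_{0,k+1}$, return the current data. Otherwise call the request \emph{exceptional}. Apply Lemma \ref{lem:dodge}, with $K_0\geqslant k+1$ so large that all earlier requests lie in $\Gamma_{0,K_0}\cup Z$, and return the data of the new configuration. No earlier answer is changed.

At any moment, take $K\geqslant k+1$ such that all answered requests lie in $\Gamma_{0,K}\cup Z$. Lemma \ref{lem:convex} gives a strongly convex $F$ with Lipschitz gradient that fits the data on this set. So far the method has behaved exactly as it does on $F$. The BFGS sequence of $F$ begins with $x_0,\ldots,x_K$, and its first $K$ line searches try no other points. By (A), the next iterate announced is the next vertex. Moreover, every exceptional request is an extra evaluation on $F$.

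It follows that there are at most $N$ exceptional requests, so the configuration is eventually constant. For each $k$, all requests up to the end of iteration $k$ then lie in a single set $\Gamma_{0,K}\cup Z$ of the final configuration. Comparison with the corresponding $F$ shows that every iteration is completed.

Apply Lemma \ref{lem:glue} to the final configuration. We obtain a coercive $C^r$ function with Lipschitz gradient that gives all the same answers. On it the method generates the vertices $x_k$, and $\inf_k\|g_k\|>0$ by (C1). Thus (B) fails.
\end{proof}

\section{Conclusion}

The function information that BFGS gathers along its own path cannot always distinguish divergence from slow progress on a strongly convex problem. For deterministic first-order methods, a bounded number of further evaluations cannot do so either. Under the line search considered here, a globally convergent safeguard must therefore do one of two things.
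\begin{itemize}
\item[(1)] It can change the iterates on some strongly convex problems, as the methods of \cite{LF1,LF2,PS} do. The shift of \cite{YDT} also changes them, so our negative results do not apply to it.
\item[(2)] It can evaluate off the path a number of times that is not bounded over the strongly convex problems. Algorithm \ref{alg} shows that this number may grow arbitrarily slowly with the condition number.
\end{itemize}
We have not determined the smallest dimension in which Theorem \ref{thm:example} holds, or whether its objective can be analytic. We also make no claim of superlinear convergence for $m\geqslant2$.

\end{document}
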